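\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\given}{\,|\,}
\newcommand{\Reg}{\mathrm{Regret}}

\begin{document}

\title{One Potential Suffices for Optimistic Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Although optimistic proximal policy optimization (OPPO) is a short algorithm, its regret guarantee rests on three separate tools: a self-normalized concentration theorem, the Azuma--Hoeffding inequality, and the elliptical potential lemma. This paper replaces all three by a one-step inequality. It states that the exponential of the squared estimation error, divided by the squared determinant of the design matrix, contracts in expectation at a rate given by the leverage of the new observation. Markov's inequality then yields optimism and the total cost of exploration at once. We recover the full $\tilde O(\sqrt{d^2H^3T})$ high-probability regret bound of Cai, Yang, Jin, and Wang, with the same algorithm, the same logarithmic factor, and explicit constants, for $d$ features, horizon $H$, and $T$ steps. The deepest result that we quote is Hoeffding's lemma for a single bounded random variable.
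\end{abstract}

\section{Introduction}

Adding an exploration bonus to proximal policy optimization \citep{schulman2017} makes it provably sample-efficient. This was shown by \citet{cai2020} for episodic Markov decision processes (MDPs) whose unknown transitions are linear in $d$ features and whose rewards are chosen by an adaptive adversary. Their algorithm, OPPO, has regret $O(\sqrt{d^2H^3T}\log(dT/\zeta))$ with probability $1-\zeta$, and their analysis has become a template for the subject.

The optimization half of that analysis is light. The statistical half has three stages. First, the self-normalized bound of \citet{abbasi2011}, which is proved by a Gaussian mixture and a stopping-time argument, shows that the value estimates are optimistic. Second, a martingale with $2T$ increments moves the cost of optimism from an expectation under the policy to the observed trajectory. Third, the elliptical potential lemma adds up the bonuses along that trajectory. The first and third stages both end by bounding the same log-determinant, and the second is there only because the third is a pathwise statement. This overlap raises a question:
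\begin{center}
\emph{Can one inequality show both that the bonus is large enough\\ and that its expected total is small?}
\end{center}
We show that it can. Let $w$ be the ridge estimate of the transition parameter $\theta$, let $\Lambda$ be the design matrix, and consider
\[
\Phi=\frac{\exp\bigl(\|w-\theta\|_\Lambda^2/H^2\bigr)}{(\det\Lambda)^2}.
\]
An observation with leverage $\ell\in[0,1)$ multiplies the numerator by at most $e^{\ell}$ in expectation, and it multiplies $1/\det\Lambda$ by exactly $1-\ell$. One power of the determinant therefore pays for the noise, and the other makes $\Phi$ contract by $1-\ell$. Since this factor is linear in $\ell$, it can be averaged over the trajectory at no cost. Markov's inequality then bounds the \emph{sum} of the squared estimation error and the cumulative \emph{expected} leverage. These are the only two statistical quantities that the regret depends on.

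As a result, the proof has a single good event. It needs no self-normalized theorem, mixture, stopping time, or martingale concentration inequality, and it never sums the bonuses along the observed trajectories. All that remains of the elliptical potential lemma is the formula for the determinant of a rank-one update. The complete argument is in Appendices \ref{app:adv}--\ref{app:main}.

\subsection{Related Work}

The optimization half of our proof is standard. The regret decomposition is the extended value difference lemma, which \citet{shani2020} extracted from \citet{cai2020} and which descends from \citet{kakade2002}. Running exponential weights at every state is due to \citet{evendar2009}, and analyzing exponential weights by Hoeffding's lemma is the textbook argument \citep[Theorem 2.2]{cesa2006}. We include both proofs.

The statistical half has three close antecedents.
\begin{itemize}
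\item The recursion for $\|w-\theta\|_\Lambda^2$ is classical in stochastic regression \citep{lai1982}. \citet{dani2008} combine it with Freedman's inequality, and \citet{jun2024} combine its summed form with an exponential martingale. Confidence ellipsoids without mixtures are thus known. In those works, the regret is then bounded by a separate elliptical potential argument.
\item The method of mixtures \citep{delapena2009,abbasi2011} produces a supermartingale of the form $\exp(\text{quadratic form})/\sqrt{\det\Lambda}$, from which $\Phi$ borrows its shape. There the determinant serves only to offset the noise.
\item Compensating a nonnegative process by its conditional means is the device behind multiplicative Chernoff bounds. In reinforcement learning it is commonly applied as an extra concentration step that compares expected and realized sums \citep{rosenberg2020,cassel2024}.
\end{itemize}
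Our contribution is the observation that a surplus power of the determinant turns the confidence argument into a contraction, which makes the other two stages unnecessary. We are not aware of an earlier proof along these lines.

Later work obtains sharper rates or treats other models by changing the algorithm. \citet{he2022} improve the dependence on $H$ in the present model through variance-weighted regression. \citet{zhong2023}, \citet{liu2023}, and \citet{cassel2024} study a different linear model. For recent progress on the dependence on the number of states and on the horizon, see \citet{tiapkin2025}, \citet{li2026}, and \citet{schlisselberg2026}. We keep OPPO as it is and do not improve its rate.

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$ and $\|v\|_M^2=v^\top Mv$. Logarithms are natural, and all functions are assumed measurable. For a confidence parameter $\zeta\in(0,1]$, we set
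\[
L=\log(dT/\zeta).
\]

\section{Preliminaries}

\subsection{Episodic MDPs with an Adaptive Adversary}

The MDP has a state space $\cS$, a finite action space $\cA$, a horizon $H$, unknown transition kernels $\cP_1,\ldots,\cP_H$, and a fixed initial state $x_1$. There are $K$ episodes and $T=HK$ steps. Before episode $k$, the agent picks a policy $\pi^k=\{\pi^k_h\}_{h=1}^H$ and the adversary picks rewards $r^k_h:\cS\times\cA\to[0,1]$. Both choices may depend on the earlier episodes. The trajectory is then generated by $x^k_1=x_1$, $a^k_h\sim\pi^k_h(\cdot\given x^k_h)$, and $x^k_{h+1}\sim\cP_h(\cdot\given x^k_h,a^k_h)$. By the end of the episode, the agent has seen the entire functions $r^k_1,\ldots,r^k_H$.

For a function $f_h$ on $\cS\times\cA$, let $\EE_\pi[f_h]$ be the mean of $f_h(x_h,a_h)$ along a fresh trajectory of $\pi$ started at $x_1$. Here $\pi$ and $f_h$ are held fixed, even if they depend on the data. Let $(\PP_hV)(x,a)$ be the mean of $V$ under $\cP_h(\cdot\given x,a)$. The value of a policy and the regret are
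\[
V^{\pi,k}_1(x_1)=\sum_{h=1}^H\EE_\pi[r^k_h],\qquad
\Reg(T)=\sup_\pi\sum_{k=1}^K\bigl(V^{\pi,k}_1(x_1)-V^{\pi^k,k}_1(x_1)\bigr).
\]

\subsection{Linear Transition Models}

We work under Assumption 2.1 of \citet{cai2020}, now usually called the linear mixture model \citep{ayoub2020,zhou2021}.

\begin{assumption}[Linear Mixture MDP]\label{ass}
There are a known map $\psi:\cS\times\cA\times\cS\to\RR^d$ and unknown vectors $\theta_h\in\RR^d$ with $\|\theta_h\|_2\le\sqrt d$ such that $\cP_h(x'\given x,a)=\psi(x,a,x')^\top\theta_h$. In addition, $\|\int_\cS\psi(x,a,x')V(x')\,\mathrm{d}x'\|_2\le\sqrt dH$ for all $(x,a)$ and all $V:\cS\to[0,H]$.
\end{assumption}

\section{Algorithm and Theory}\label{sec:theory}

\subsection{The OPPO Algorithm}

We recall Algorithm 1 of \citet{cai2020}, with the regularization parameter $\lambda=1$ prescribed by their theorem. It starts from the uniform policy $\pi^1$ and performs two steps after episode $k$.

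\medskip\noindent
{\bf Policy Evaluation Step.} Set $V^k_{H+1}=0$. For $h=H,\ldots,1$, form the features and the ridge estimate
\begin{gather*}
\phi^k_h(x,a)=\int_\cS\psi(x,a,x')V^k_{h+1}(x')\,\mathrm{d}x',\qquad
\Lambda^k_h=I+\sum_{\tau<k}\phi^\tau_h(x^\tau_h,a^\tau_h)\phi^\tau_h(x^\tau_h,a^\tau_h)^\top,\\
w^k_h=(\Lambda^k_h)^{-1}\sum_{\tau<k}\phi^\tau_h(x^\tau_h,a^\tau_h)\,V^\tau_{h+1}(x^\tau_{h+1}).
\end{gather*}
With $u^k_h(x,a)=\|\phi^k_h(x,a)\|^2_{(\Lambda^k_h)^{-1}}$ and the bonus $\Gamma^k_h=\beta\sqrt{u^k_h}$, set
\begin{equation}\label{eq:Q}
Q^k_h=\mathrm{clip}_{[0,H-h+1]}\bigl(r^k_h+(\phi^k_h)^\top w^k_h+\Gamma^k_h\bigr),\qquad
V^k_h(x)=\sum_{a\in\cA}\pi^k_h(a\given x)\,Q^k_h(x,a).
\end{equation}

\noindent
{\bf Policy Improvement Step.} For all $h$ and $x$, set
\begin{equation}\label{eq:pi}
\pi^{k+1}_h(\cdot\given x)\propto\pi^k_h(\cdot\given x)\exp\bigl(\alpha\,Q^k_h(x,\cdot)\bigr).
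\end{equation}

These formulas also define $\Lambda^{K+1}_h$, $w^{K+1}_h$, and $\pi^{K+1}$. Let $\cF_k$ be generated by the first $k-1$ trajectories and the rewards $r^1,\ldots,r^k$. The evaluation step does not use the $k$-th trajectory, so everything it computes is $\cF_k$-measurable, as is $\pi^k$. Given $\cF_k$, the $k$-th trajectory is distributed as a trajectory of $\pi^k$. Finally, Assumption \ref{ass} gives
\begin{equation}\label{eq:lin}
\PP_hV^k_{h+1}=(\phi^k_h)^\top\theta_h,\qquad\|\phi^k_h(x,a)\|_2^2\le dH^2.
\end{equation}

\subsection{Regret Analysis}

\begin{theorem}[Regret of OPPO]\label{thm}
Let $\zeta\in(0,1]$, $\alpha=\sqrt{2\log|\cA|/(HT)}$, and $\beta=C\sqrt{dH^2\log(dT/\zeta)}$ with $C\ge3$. Under Assumption \ref{ass}, with probability at least $1-\zeta$,
\[
\Reg(T)\le2\sqrt{H^3T\log|\cA|}+6C\sqrt{d^2H^3T}\,\log(dT/\zeta).
\]
In particular, if $\log|\cA|\le c\,d^2\log^2(dT/\zeta)$, then $\Reg(T)\le(2\sqrt c+6C)\sqrt{d^2H^3T}\log(dT/\zeta)$.
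\end{theorem}
\begin{proof}
Section \ref{sec:sketch} outlines the argument, and Appendix \ref{app:main} completes it.
\end{proof}

The last assertion is Theorem 3.1 of \citet{cai2020}, where the absolute constant $C>1$ is chosen in the course of the proof. We take $C\ge3$ to keep the arithmetic plain. Appendix \ref{app:small} shows that every $C\ge1$ works as well.

\medskip\noindent
{\bf Role of the Policy Update.} We use only one property of \eqref{eq:pi}, which holds on every sample path. It concerns the estimated advantage $A^k_h(x,a)=Q^k_h(x,a)-V^k_h(x)$.

\begin{lemma}[Cumulative Advantage]\label{lem:adv}
For $\alpha$ as in Theorem \ref{thm} and all $h$, $x$, and $a$,
\[
\sum_{k=1}^KA^k_h(x,a)\le\sqrt{HT\log|\cA|}.
\]
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:adv}.
\end{proof}

If policy evaluation were exact, this lemma would account for all of the regret. The next section bounds the price of estimating the transitions.

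\section{Proof Sketch}\label{sec:sketch}

\subsection{Regret Decomposition}

Let $\delta^k_h=Q^k_h-r^k_h-\PP_hV^k_{h+1}$ be the amount by which $Q^k_h$ exceeds its Bellman backup. It is the negative of the model prediction error of \citet{cai2020}.

\begin{lemma}[Value Difference]\label{lem:dec}
For every policy $\pi$ and every $k\in[K]$,
\[
V^{\pi,k}_1(x_1)-V^{\pi^k,k}_1(x_1)
=\underbrace{\sum_{h=1}^H\EE_\pi[A^k_h-\delta^k_h]}_{\displaystyle\rm(i)}
+\underbrace{\sum_{h=1}^H\EE_{\pi^k}[\delta^k_h]}_{\displaystyle\rm(ii)}.
\]
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:dec}.
\end{proof}

Lemma \ref{lem:adv} handles term (i) as soon as $\delta^k_h\ge0$. Term (ii) asks that $\delta^k_h$ be small on average under $\pi^k$. One potential provides both properties.

\subsection{A Contracting Potential}

Define the leverage function and the potential by
\[
\ell^k_h(x,a)=\frac{u^k_h(x,a)}{1+u^k_h(x,a)},\qquad
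\Phi^k_h=\frac{\exp\bigl(\|w^k_h-\theta_h\|^2_{\Lambda^k_h}/H^2\bigr)}{(\det\Lambda^k_h)^2}.
\]

\begin{lemma}[One-Step Contraction]\label{lem:con}
Under Assumption \ref{ass}, for all $(k,h)\in[K]\times[H]$,
\[
\EE[\Phi^{k+1}_h\given\cF_k]\le\bigl(1-\EE_{\pi^k}[\ell^k_h]\bigr)\,\Phi^k_h.
\]
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:con}.
\end{proof}

The determinant is at most $(dT)^{2d}$, so the potential has little room to fall. Consequently the contraction rates have a small sum, and the numerator cannot be large. More precisely, for $K\ge3$, Markov's inequality shows that with probability at least $1-\zeta$,
\begin{equation}\label{eq:key}
\frac{\|w^k_h-\theta_h\|^2_{\Lambda^k_h}}{H^2}+\sum_{\tau<k}\EE_{\pi^\tau}[\ell^\tau_h]\le6dL
\qquad\text{for all }(k,h)\in[K+1]\times[H].
\end{equation}
The first summand gives optimism and the second bounds its cost, as the next lemma records.

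\begin{lemma}[Optimism and Its Cost]\label{lem:opt}
Let $K\ge3$. In the setting of Theorem \ref{thm}, with probability at least $1-\zeta$, every $\delta^k_h$ is nonnegative on $\cS\times\cA$ and
\[
\sum_{k=1}^K\sum_{h=1}^H\EE_{\pi^k}\bigl[(\delta^k_h)^2\bigr]\le30\beta^2dHL.
\]
\end{lemma}
\begin{proof}
The proof, including that of \eqref{eq:key}, is in Appendix \ref{app:opt}.
\end{proof}

Theorem \ref{thm} now follows by applying the Cauchy--Schwarz inequality to term (ii).

\section{Conclusion}

We have reproved the regret bound of OPPO from a telescoping sum, two uses of Hoeffding's lemma, and Markov's inequality. The confidence ellipsoid and the bound on the expected bonuses turn out to be the two summands of the single inequality \eqref{eq:key}. The contraction behind it concerns only ridge regression with bounded responses and adaptively drawn features, so it is available to other optimistic algorithms built on that estimator.

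\begin{thebibliography}{99}
\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Ayoub et~al.(2020)]{ayoub2020}
Ayoub, A., Jia, Z., Szepesv\'ari, C., Wang, M. and Yang, L.~F. (2020). Model-based reinforcement learning with value-targeted regression. In \emph{International Conference on Machine Learning}.

\bibitem[Cai et~al.(2020)]{cai2020}
Cai, Q., Yang, Z., Jin, C. and Wang, Z. (2020). Provably efficient exploration in policy optimization. In \emph{International Conference on Machine Learning}. arXiv:1912.05830, revised version.

\bibitem[Cassel and Rosenberg(2024)]{cassel2024}
Cassel, A. and Rosenberg, A. (2024). Warm-up free policy optimization: Improved regret in linear Markov decision processes. In \emph{Advances in Neural Information Processing Systems}.

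\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesa2006}
Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.

\bibitem[Dani et~al.(2008)]{dani2008}
Dani, V., Hayes, T.~P. and Kakade, S.~M. (2008). Stochastic linear optimization under bandit feedback. In \emph{Conference on Learning Theory}.

\bibitem[de~la Pe\~na et~al.(2009)]{delapena2009}
de~la Pe\~na, V.~H., Lai, T.~L. and Shao, Q.-M. (2009). \emph{Self-Normalized Processes: Limit Theory and Statistical Applications}. Springer.

\bibitem[Even-Dar et~al.(2009)]{evendar2009}
Even-Dar, E., Kakade, S.~M. and Mansour, Y. (2009). Online Markov decision processes. \emph{Mathematics of Operations Research}, \textbf{34} 726--736.

\bibitem[He et~al.(2022)]{he2022}
He, J., Zhou, D. and Gu, Q. (2022). Near-optimal policy optimization algorithms for learning adversarial linear mixture MDPs. In \emph{International Conference on Artificial Intelligence and Statistics}.

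\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, \textbf{58} 13--30.

\bibitem[Jun and Kim(2024)]{jun2024}
Jun, K.-S. and Kim, J. (2024). Noise-adaptive confidence sets for linear bandits and application to Bayesian optimization. arXiv:2402.07341.

\bibitem[Kakade and Langford(2002)]{kakade2002}
Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In \emph{International Conference on Machine Learning}.

\bibitem[Lai and Wei(1982)]{lai1982}
Lai, T.~L. and Wei, C.~Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, \textbf{10} 154--166.

\bibitem[Li and Tsuchiya(2026)]{li2026}
Li, M. and Tsuchiya, T. (2026). Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362.

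\bibitem[Liu et~al.(2023)]{liu2023}
Liu, Q., Weisz, G., Gy\"orgy, A., Jin, C. and Szepesv\'ari, C. (2023). Optimistic natural policy gradient: A simple efficient policy optimization framework for online RL. arXiv:2305.11032.

\bibitem[Rosenberg et~al.(2020)]{rosenberg2020}
Rosenberg, A., Cohen, A., Mansour, Y. and Kaplan, H. (2020). Near-optimal regret bounds for stochastic shortest path. In \emph{International Conference on Machine Learning}.

\bibitem[Schlisselberg et~al.(2026)]{schlisselberg2026}
Schlisselberg, O., Cohen, A. and Mansour, Y. (2026). Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469.

\bibitem[Schulman et~al.(2017)]{schulman2017}
Schulman, J., Wolski, F., Dhariwal, P., Radford, A. and Klimov, O. (2017). Proximal policy optimization algorithms. arXiv:1707.06347.

\bibitem[Shani et~al.(2020)]{shani2020}
Shani, L., Efroni, Y., Rosenberg, A. and Mannor, S. (2020). Optimistic policy optimization with bandit feedback. In \emph{International Conference on Machine Learning}.

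\bibitem[Tiapkin et~al.(2025)]{tiapkin2025}
Tiapkin, D., Chzhen, E. and Stoltz, G. (2025). Narrowing the gap between adversarial and stochastic MDPs via policy optimization. In \emph{International Conference on Artificial Intelligence and Statistics}.

\bibitem[Zhong and Zhang(2023)]{zhong2023}
Zhong, H. and Zhang, T. (2023). A theoretical analysis of optimistic proximal policy optimization in linear Markov decision processes. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Zhou et~al.(2021)]{zhou2021}
Zhou, D., He, J. and Gu, Q. (2021). Provably efficient reinforcement learning for discounted MDPs with feature mapping. In \emph{International Conference on Machine Learning}.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Lemma \ref{lem:adv}}\label{app:adv}

\begin{proof}
If $|\cA|=1$, then $A^k_h=0$. Otherwise $\alpha>0$. Under $\pi^k_h(\cdot\given x)$, the advantage $A^k_h(x,\cdot)$ has mean zero and lies in an interval of length $H$. By \eqref{eq:pi} and Hoeffding's lemma (Lemma \ref{lem:hoef}),
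\[
\log\frac{\pi^{k+1}_h(a\given x)}{\pi^k_h(a\given x)}
=\alpha A^k_h(x,a)-\log\sum_{a'\in\cA}\pi^k_h(a'\given x)\,e^{\alpha A^k_h(x,a')}
\ge\alpha A^k_h(x,a)-\frac{\alpha^2H^2}{8}.
\]
Summed over $k$, the left side telescopes to at most $\log|\cA|$, because $\pi^1$ is uniform. Since $\alpha^2H^2K/8=\frac14\log|\cA|$, we get $\sum_kA^k_h(x,a)\le\frac5{4\alpha}\log|\cA|\le\sqrt{HT\log|\cA|}$.
\end{proof}

\section{Proofs of Lemmas in Section \ref{sec:sketch}}

\subsection{Proof of Lemma \ref{lem:dec}}\label{app:dec}

\begin{proof}
We have $A^k_h-\delta^k_h=r^k_h+\PP_hV^k_{h+1}-V^k_h$. The last two terms telescope in expectation along a trajectory of $\pi$, so
\[
\sum_{h=1}^H\EE_\pi[A^k_h-\delta^k_h]=V^{\pi,k}_1(x_1)-V^k_1(x_1).
\]
Subtract the same identity for $\pi^k$, and use $\EE_{\pi^k}[A^k_h]=0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:con}}\label{app:con}

\begin{proof}
Condition on $\cF_k$ and $(x^k_h,a^k_h)$. We drop the indices $k$ and $h$, mark index $k+1$ by a prime, and write $\phi,u,\ell$ for the values of $\phi^k_h,u^k_h,\ell^k_h$ at $(x^k_h,a^k_h)$. Put
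\[
Z=\|w-\theta\|^2_\Lambda,\qquad b=\phi^\top(w-\theta),\qquad\eta=V^k_{h+1}(x^k_{h+1})-\phi^\top\theta.
\]
Of these, only $\eta$ is still random. By \eqref{eq:lin}, it has mean zero and lies in an interval of length $H$. In particular, $\eta^2\le H^2$.

The regression update reads $\Lambda'=\Lambda+\phi\phi^\top$ and $\Lambda'(w'-\theta)=\Lambda(w-\theta)+\eta\phi$. Note that $1-\ell=1/(1+u)$. The rank-one formulas (Lemma \ref{lem:rank}) give $\det\Lambda/\det\Lambda'=1-\ell$ and
\begin{align}
Z'=\|\Lambda(w-\theta)+\eta\phi\|^2_{(\Lambda')^{-1}}
&=Z+2b\eta+u\eta^2-\frac{(b+u\eta)^2}{1+u}\notag\\
&=Z+\ell\eta^2+(1-\ell)(2b\eta-b^2).\label{eq:Z}
\end{align}
By Hoeffding's lemma,
\[
\EE\exp\Bigl(\frac{2(1-\ell)b\eta}{H^2}\Bigr)\le\exp\Bigl(\frac{(1-\ell)^2b^2}{2H^2}\Bigr)\le\exp\Bigl(\frac{(1-\ell)b^2}{H^2}\Bigr).
\]
Together with \eqref{eq:Z} and $\eta^2\le H^2$, this gives $\EE\,e^{(Z'-Z)/H^2}\le e^\ell$. Hence
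\[
\EE[\Phi']\le e^\ell(1-\ell)^2\,\Phi\le(1-\ell)\,\Phi.
\]
Averaging over $(x^k_h,a^k_h)$ given $\cF_k$ replaces $\ell$ by $\EE_{\pi^k}[\ell^k_h]$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:opt}}\label{app:opt}

\begin{proof}
Let $N^k_h=\Phi^k_h\exp\bigl(\sum_{\tau<k}\EE_{\pi^\tau}[\ell^\tau_h]\bigr)$. The exponential factor of $N^{k+1}_h$ is $\cF_k$-measurable, so Lemma \ref{lem:con} and $1-t\le e^{-t}$ give
\[
\EE[N^{k+1}_h]\le\EE[N^k_h]\le\cdots\le N^1_h=e^{\|\theta_h\|_2^2/H^2}\le e^d.
\]
Apply Markov's inequality to each of the $T$ variables $N^k_h$ with $2\le k\le K+1$. With probability at least $1-\zeta$, we have $N^k_h\le e^dT/\zeta$ for all $(k,h)\in[K+1]\times[H]$. By \eqref{eq:lin}, the eigenvalues of $\Lambda^k_h$ are at most $1+dH^2K\le(dT)^2$. Also, $L\ge1$ because $K\ge3$. Taking logarithms, the left side of \eqref{eq:key} is at most
\[
d+\log(T/\zeta)+4d\log(dT)\le6dL.
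\]
This proves \eqref{eq:key}. The rest of the proof is deterministic.

By \eqref{eq:key}, $\|w^k_h-\theta_h\|_{\Lambda^k_h}\le\beta$. Hence \eqref{eq:lin} and the Cauchy--Schwarz inequality give $|(\phi^k_h)^\top w^k_h-\PP_hV^k_{h+1}|\le\Gamma^k_h$ on $\cS\times\cA$. The quantity clipped in \eqref{eq:Q} therefore exceeds $r^k_h+\PP_hV^k_{h+1}$ by an amount in $[0,2\Gamma^k_h]$. Since $r^k_h+\PP_hV^k_{h+1}$ itself lies in the clipping interval $[0,H-h+1]$, we obtain
\[
0\le\delta^k_h\le\min\{H,2\Gamma^k_h\}.
\]
A minimum is at most any convex combination. Using $(1-\ell^k_h)u^k_h=\ell^k_h$ and $H\le\beta$,
\[
(\delta^k_h)^2\le\ell^k_h\cdot H^2+(1-\ell^k_h)\cdot4\beta^2u^k_h\le5\beta^2\ell^k_h.
\]
Take $\EE_{\pi^k}$, sum over $k$ and $h$, and use \eqref{eq:key} at index $K+1$.
\end{proof}

\section{Proof of Theorem \ref{thm}}\label{app:main}

\begin{proof}
If $|\cA|=1$, the regret is zero. If $|\cA|\ge2$ and $K\le2$, it is at most $HK\le2\sqrt{H^3T\log|\cA|}$. Otherwise, we work on the event of Lemma \ref{lem:opt} and sum Lemma \ref{lem:dec} over $k$.

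\medskip\noindent
{\bf Term (i).} Since $\delta^k_h\ge0$, Lemma \ref{lem:adv} gives, simultaneously for all policies $\pi$,
\[
\sum_{k,h}\EE_\pi[A^k_h-\delta^k_h]\le\sum_{h=1}^H\EE_\pi\Bigl[\sum_{k=1}^KA^k_h\Bigr]\le\sqrt{H^3T\log|\cA|}.
\]

\noindent
{\bf Term (ii).} By the Cauchy--Schwarz inequality and Lemma \ref{lem:opt},
\[
\sum_{k,h}\EE_{\pi^k}[\delta^k_h]\le\Bigl(T\sum_{k,h}\EE_{\pi^k}\bigl[(\delta^k_h)^2\bigr]\Bigr)^{1/2}\le\sqrt{30\beta^2dHTL}\le6C\sqrt{d^2H^3T}\,L.
\]
Adding the two bounds and taking the supremum over $\pi$ proves the theorem.
\end{proof}

\section{Supporting Lemmas}

For reference, we state the two textbook facts used above.

\begin{lemma}[Hoeffding's Lemma; \citealp{hoeffding1963}]\label{lem:hoef}
If a random variable $X$ has mean zero and lies in an interval of length $B$, then $\EE\,e^{tX}\le e^{t^2B^2/8}$ for all $t\in\RR$.
\end{lemma}

\begin{lemma}[Sherman--Morrison and Determinant Formulas]\label{lem:rank}
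If $\Lambda$ is positive definite and $u=\phi^\top\Lambda^{-1}\phi$, then
\[
(\Lambda+\phi\phi^\top)^{-1}=\Lambda^{-1}-\frac{\Lambda^{-1}\phi\phi^\top\Lambda^{-1}}{1+u},\qquad
\det(\Lambda+\phi\phi^\top)=(1+u)\det\Lambda.
\]
\end{lemma}

\section{OPPO with a Smaller Bonus}\label{app:small}

This appendix is not needed for Theorem \ref{thm}. It shows that the same method, with more care over constants, covers every $C\ge1$. We use Ville's inequality: a nonnegative supermartingale started at a value at most $m$ ever exceeds $m/p$ with probability at most $p$.

\begin{theorem}[Smaller Bonus]
In the setting of Theorem \ref{thm}, but for any $C\ge1$, with probability at least $1-\zeta$,
\[
\Reg(T)\le5\sqrt{H^3T\log|\cA|}+9C\sqrt{d^2H^3T}\,\log(dT/\zeta).
\]
\end{theorem}

\begin{proof}
We may assume $|\cA|\ge2$. If $K<16H^2$, then $\Reg(T)\le HK\le4\sqrt{H^3T}$, which suffices. So let $K\ge16H^2$.

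In the notation of Appendix \ref{app:con}, we have $\EE\,\eta^2\le H^2/4$. Since $e^t\le1+7t/4$ on $[0,1]$, it follows that $\EE\,e^{\eta^2/H^2}\le1+7/16$. By \eqref{eq:Z}, convexity of the exponential, and Hoeffding's lemma,
\[
\EE\,e^{(Z'-Z)/H^2}\le\ell\,\EE\,e^{\eta^2/H^2}+(1-\ell)\,\EE\,e^{(2b\eta-b^2)/H^2}\le1+7\ell/16.
\]
Thus $\Psi=e^{Z/H^2}/\sqrt{\det\Lambda}$ satisfies $\EE[\Psi']\le(1+7\ell/16)(1-\ell/2)\Psi\le(1-\ell/16)\Psi$. For each $h$, the process $\Psi^k_h\exp\bigl(\frac1{16}\sum_{\tau<k}\EE_{\pi^\tau}[\ell^\tau_h]\bigr)$ is therefore a nonnegative supermartingale started at a value at most $e^d$. Apply Ville's inequality with $p=\zeta/H$. With probability at least $1-\zeta$, for all $(k,h)\in[K+1]\times[H]$,
\begin{align*}
\frac{\|w^k_h-\theta_h\|^2_{\Lambda^k_h}}{H^2}+\frac1{16}\sum_{\tau<k}\EE_{\pi^\tau}[\ell^\tau_h]
&\le d+\log\frac H\zeta+\frac d2\log(2dH^2K)\\
&\le d\log\Bigl(\frac H\zeta\sqrt{2e^2dH^2K}\Bigr)\le dL,
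\end{align*}
where the last step uses $2e^2H^2\le K$. In particular, $\|w^k_h-\theta_h\|_{\Lambda^k_h}\le\beta$, and $H\le\beta$ still holds. The deterministic part of Appendix \ref{app:opt} now gives Lemma \ref{lem:opt} with $80$ in place of $30$. Since $\sqrt{80}<9$, the two estimates of Appendix \ref{app:main} finish the proof.
\end{proof}

\end{document}
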